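# Arithmetic of oscillation death in strongly coupled neural oscillators with heterogeneous delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which delays two excitable FitzHugh–Nagumo neurons with delayed mutual coupling and delayed self-feedback can sustain any activity when both coupling strengths grow at a fixed ratio. The threshold parameter satisfies $1<a<\sqrt3$. We prove that activity can persist for all large couplings only if the three delays are commensurate or obey an integer relation of explicitly bounded order. Conversely, commensurability or a relation of sufficiently low order yields periodic solutions for all large couplings. For a fixed mutual delay and almost every pair of self-feedback delays, the rest state attracts every solution once the coupling is large enough. For a residual set of pairs, of Hausdorff dimension exactly $3/2$, this global death and stable periodic spiking alternate infinitely often as the coupling grows.

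## 1. Introduction

An isolated excitable neuron is silent, but delayed connections can keep a spike circulating indefinitely [Dahlem *et al.*, 2009; Schöll *et al.*, 2009]. When several delays are present, their ratios matter. Panchuk *et al.* [2013] studied two FitzHugh–Nagumo neurons with a mutual delay $\tau^C$ and self-feedback delays $\tau_1^K,\tau_2^K$. By simulation and spike-timing arguments, they found that regular activity is organized along the resonance lines $l\tau^C+m\tau_1^K+n\tau_2^K=0$ with integer $l,m,n$. Zigzag *et al.* [2009] obtained a similar relation for coupled maps. In larger networks, Cakan *et al.* [2014] observed numerically both resonances and the extinction of spiking by broadly distributed delays.

Amplitude death is usually detected through a change in the linear stability of an equilibrium [Atay, 2003]. For these neurons the rest state is linearly stable for all delays, so the problem is global. For equations with a large coefficient of delayed feedback, Kashchenko [2016] constructed approximate solutions from parabolic boundary value problems. Related reductions for two long delays appear in [Yanchuk & Giacomelli, 2014; Kashchenko, 2020], and our limiting profile equation is of this kind. Diophantine conditions have arisen in the stability theory of neutral delay equations [Junca & Lombard, 2014]. To our knowledge, they have not been shown to decide whether an excitable system can be active at all.

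The resonance lines are dense, so every triple of delays is nearly resonant. We therefore ask: *is exact resonance ever necessary for activity, and which resonances count?* Strong coupling gives a definite answer. At coupling strength $\kappa$, an oscillation must match all three delays in phase to within $O(\kappa^{-1/2})$, and its frequency can be at most $O(\kappa^{1/2})$. This is a problem of simultaneous rational approximation. We show that it governs the full nonlinear dynamics, for arbitrary initial data.

Section 2 presents the model and a quadratic form that measures detuning, and Sec. 3 relates this form to the weakly damped frequencies. Section 4 proves that large detuning forces oscillation death. Section 5 constructs spiking solutions for small detuning and gives a condition for their stability. The main results, Theorems 3 and 4, follow in Secs. 6 and 7. Section 8 concludes.

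## 2. Model

The system of Panchuk *et al.* [2013] reads, for $i=1,2$,

$$
\begin{aligned}
\varepsilon\dot x_i&=f(x_i)-y_i+C[x_{3-i}(t-\tau^C)-x_i]+K[x_i(t-\tau_i^K)-x_i],\\
\dot y_i&=x_i+a,
\end{aligned}\tag{1}
$$

with $f(x)=x-x^3/3$ and continuous initial histories. We set $C=c\kappa$ and $K=k\kappa$, where $c,k>0$ and $c+k=1$. The parameters $\varepsilon>0$, $a>1$, $c$, $k$ and the positive delays are fixed, and only $\kappa$ varies. The symbols $O$ and $o$ refer to sequences $\kappa\to\infty$, and we pass to subsequences freely.

We speak of *oscillation death* if every solution converges to the rest state $x_i=-a$, $y_i=f(-a)$. A *spiking solution* is a periodic solution in which both activators $x_i$ change sign. It is *stable* if it is orbitally asymptotically stable.

Put

$$
\tau=(\tau_0,\tau_1,\tau_2)=(2\tau^C,\tau_1^K,\tau_2^K),\quad w=\tfrac12(c,k,k),\quad \bar\tau=w\cdot\tau,\quad R=\varepsilon+\kappa\bar\tau .
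$$

A vector $N=(N_0,N_1,N_2)\in\mathbb Z^3$ will count the periods that fit into the three feedback loops. We assign to it a frequency and a vector of phase mismatches,

$$
\Omega(N)=\frac{2\pi\kappa\,w\cdot N}{R},\qquad \theta(N)=\Omega(N)\tau-2\pi N. \tag{2}
$$

With

$$
Q(\theta)=\tfrac18\Big[c\theta_0^2+k(\theta_1+\theta_2)^2+\tfrac kc(\theta_1-\theta_2)^2\Big],
$$

the *detuning* of $N$ and the minimal detuning are

$$
D_\kappa(N)=\kappa Q(\theta(N)),\qquad \delta(\kappa)=\min_{N\in\mathbb Z^3\setminus\{0\}}D_\kappa(N). \tag{3}
$$

Since $\varepsilon\Omega=-\kappa w\cdot\theta$, the linear map $\theta$ is inverted by

$$
-2\pi N=\theta+\frac{\kappa}{\varepsilon}(w\cdot\theta)\tau . \tag{4}
$$

Thus $D_\kappa$ is a positive definite quadratic form, and $\delta$ is continuous.

Let $\alpha_j=\tau_j/\tau_0$. Up to factors independent of $N$ and $\kappa\ge1$,

$$
D_\kappa(N)\asymp \frac{N_0^2}{\kappa}+\kappa\max_{j=1,2}|N_0\alpha_j-N_j|^2. \tag{5}
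$$

For the upper bound, subtract $N_0\tau/\tau_0$ from $N$ and use $\theta(\tau)=-2\pi\varepsilon\tau/R$. For the lower bound, Eq. (4) gives $N_0=O(\kappa|\theta|)$ and $2\pi(N_0\alpha_j-N_j)=\theta_j-\alpha_j\theta_0$.

## 3. Resonant frequencies

In the variables $u_i=x_i+a$ and $v_i=y_i-f(-a)$, Eq. (1) becomes

$$
\varepsilon\dot u+v+Lu=g(u),\qquad \dot v=u. \tag{6}
$$

Here $g(u)=(1-a^2)u+au^2-u^3/3$ acts componentwise, and $g'\le1$. On exponentials $e^{zt}$, the coupling operator $L$ acts as

$$
L(z)=\kappa(1-cP_0-kP_1),\qquad
P_0=e^{-z\tau_0/2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
P_1=\begin{pmatrix}e^{-z\tau_1}&0\\0&e^{-z\tau_2}\end{pmatrix}.
$$

After eliminating $v$, the left-hand side of Eq. (6) has the symbol

$$
M(z)=\varepsilon z+z^{-1}+L(z).
$$

Every unit vector $\xi\in\mathbb C^2$ satisfies

$$
2\operatorname{Re}\xi^*(1-P_j)\xi=|\xi-P_j\xi|^2+1-|P_j\xi|^2. \tag{7}
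$$

Hence $\operatorname{Re}\xi^*M(z)\xi\ge0$ for $\operatorname{Re}z\ge0$, $z\neq0$.

We first expand $M$ near a resonance. Let $z=\rho+i\omega$ and $N\in\mathbb Z^3$ satisfy

$$
\rho=O(\kappa^{-1}),\qquad \varepsilon z+z^{-1}=O(\kappa^{1/2}),\qquad \vartheta:=\omega\tau-2\pi N=O(\kappa^{-1/2}). \tag{8}
$$

We call $N$ the *label* of $z$. In the basis $e_\pm=(1,\pm(-1)^{N_0})/\sqrt2$, Taylor expansion gives

$$
\begin{aligned}
M_{++}&=R(z-i\Omega(N))+z^{-1}+\kappa\big[\tfrac c8\vartheta_0^2+\tfrac k4(\vartheta_1^2+\vartheta_2^2)\big]+o(1)=O(\kappa^{1/2}),\\
M_{+-}&=M_{-+}=\tfrac i2\kappa k(\vartheta_1-\vartheta_2)+O(1),\\
M_{--}&=2c\kappa+O(\kappa^{1/2}).
\end{aligned}\tag{9}
$$

The Schur complement is therefore

$$
M_{++}-\frac{M_{+-}^2}{M_{--}}=R(z-i\Omega(N))+z^{-1}+\kappa Q(\vartheta)+o(1). \tag{10}
$$

**Lemma 1.** *Let $z=\rho+i\omega\ne0$ and a unit vector $\xi$ depend on $\kappa$. Assume either $\rho\ge0$, or $\rho\ge-O(\kappa^{-1})$ and $|z|\ge1$. Suppose that*

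$$
\operatorname{Re}\xi^*M(z)\xi\le O(1),\qquad |M(z)\xi|=o(\kappa^{1/2}).
$$

*Then (8) holds for some label $N$. Along a subsequence with $N=0$, we have $Rz^2\to-1$. Along a subsequence with $N\ne0$, we have $D_\kappa(N)=O(1)$ and*

$$
\xi^*M(z)\xi=R(z-i\Omega(N))+z^{-1}+D_\kappa(N)+o(1). \tag{11}
$$

*Proof.* We have $\operatorname{Re}(\varepsilon z+z^{-1})\ge-O(1)$ and $1-|P_j\xi|^2\ge-O(\kappa^{-1})$. Since $|P_0\xi|^2=e^{-\rho\tau_0}$, Eq. (7) yields $\rho=O(\kappa^{-1})$ and $|\xi-P_j\xi|=O(\kappa^{-1/2})$. Thus $L(z)\xi$ is $O(\kappa^{1/2})$, and so is $\varepsilon z+z^{-1}$.

The identity $P_0^2=e^{-z\tau_0}$ gives the condition on $\vartheta_0$ in (8). Write $\xi=\xi_+e_++\xi_-e_-$. The bound on $\xi-P_0\xi$ gives $\xi_-=O(\kappa^{-1/2})$, so both Cartesian components of $\xi$ tend to $1/\sqrt2$ in modulus. The bound on $\xi-P_1\xi$ now gives the conditions on $\vartheta_1,\vartheta_2$.

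The second row of $M\xi=o(\kappa^{1/2})$ reads $\xi_-=-M_{+-}\xi_+/M_{--}+o(\kappa^{-1/2})$. Insert this into the first row and use $|\xi_+|^2=1-O(\kappa^{-1})$. It follows that $\xi^*M\xi$ equals (10) up to $o(1)$. In particular,

$$
R(z-i\Omega(N))+z^{-1}=o(\kappa^{1/2}).
$$

For $N=0$ this says $\sqrt Rz+(\sqrt Rz)^{-1}\to0$, so $Rz^2\to-1$. For $N\neq0$, the term $z^{-1}$ is bounded, so $\vartheta=\theta(N)+o(\kappa^{-1/2})$. Hence $\kappa Q(\vartheta)=D_\kappa(N)+o(1)$. ∎

## 4. Oscillation death

We begin with a bound on the amplitude.

**Lemma 2.** *Every solution is bounded for $t\ge0$. With constants independent of the solution,*

$$
\limsup_{t\to\infty}|v|=O(\kappa),\qquad \limsup_{t\to\infty}|u|=O(\kappa^{1/3}).
$$

*Proof.* The functional

$$
\mathcal E(t)=\frac{\varepsilon|u|^2+|v|^2}{2}+\frac\kappa2\sum_i\Big(c\int_{t-\tau_0/2}^tu_i^2+k\int_{t-\tau_i}^tu_i^2\Big)
$$

satisfies $\dot{\mathcal E}\le\sum u_ig(u_i)\le O(1)-\frac16\sum u_i^4$. Solutions therefore exist for all $t\ge0$.

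Put $H=1+\max\tau_j$, and suppose that $t\ge H$ and $\mathcal E(t)\ge\mathcal E(t-H)-1$. Then $\int_{t-H}^t|u|^4=O(1)$. Testing Eq. (6) against a fixed bump function on $(t-1,t)$ and using $\dot v=u$, we get $v=O(\kappa)$ on that interval. At some time in the interval $u=O(1)$, so $\mathcal E=O(\kappa^2)$ at that time and hence at time $t$. Thus for all $t\ge H$,

$$
\mathcal E(t)\le\max\{\mathcal E(t-H)-1,\ O(\kappa^2)\}.
$$

This proves boundedness and the estimate for $v$.

Let $b=\max_i\limsup|u_i|$. For some $i$ there are times tending to infinity along which $u_i\to\pm b$ and $\dot u_i\to0$. Along these times $\liminf\pm(Lu)_i\ge0$. Equation (6) gives $\mp g(\pm b)\le O(\kappa)$, so $b=O(\kappa^{1/3})$. ∎

Large detuning will damp all nonzero labels. The slow mode with label $0$ is present for all delays and needs a separate argument.

**Theorem 1.** *Let $a>1$ and $\eta>0$. Oscillation death occurs for every sufficiently large $\kappa$ with $\delta(\kappa)\ge1+\eta$.*

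*Proof.* Suppose that along a sequence of such $\kappa$ there are solutions that do not tend to zero. They satisfy $\int_0^\infty|u|^2=\infty$. Otherwise, since $\dot u$ and $\ddot u$ are eventually bounded, we would get $u\to0$ and $\dot u\to0$, and then $v\to0$ from Eq. (6).

*Step 1: truncation.* Take a smooth cutoff $\chi$ equal to one on $[t_0,t_1]$, with two ramps of length $\kappa$ and slope $O(\kappa^{-1})$. Replace $v$ by $\chi v$ and $u$ by $\frac{d}{dt}(\chi v)$. For large $t_0$, Lemma 2 gives $\|u\|_\infty=O(\kappa^{1/3})$. The new functions satisfy Eq. (6) up to a defect $F$ in the first equation:

$$
M(i\omega)\hat u=\widehat{g(u)}+\hat F. \tag{12}
$$

The defect is confined to bounded neighborhoods of the ramps. Its $L^2$ norm $\|F\|$ thus stays bounded as $t_1\to\infty$, whereas $\|u\|\to\infty$. Choose $t_1$ so that $\|F\|\le\|u\|/\kappa$.

Let $\mu$ be the probability measure proportional to $|\hat u|^2d\omega$. Put $\xi=\hat u/|\hat u|$ and $A=\operatorname{Re}\xi^*M(i\omega)\xi\ge0$. Pairing Eq. (12) with $\hat u$ gives

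$$
0\le\int A\,d\mu=1-a^2+\frac1{\|u\|^2}\sum_i\int\Big(au_i^3-\frac{u_i^4}{3}\Big)dt+o(1). \tag{13}
$$

Hence $\int A\,d\mu=O(1)$ and $\|u\|_4^4=O(\|u\|^2)$. The amplitude bound then gives $\|g(u)\|=O(\kappa^{1/3}\|u\|)$. By Chebyshev's inequality, the set

$$
E=\{\omega:|M(i\omega)\xi|\le\kappa^{2/5}\}
$$

satisfies $\mu(E)\to1$.

*Step 2: concentration on the slow mode.* Let $\Sigma=\{0.9\le\sqrt R|\omega|\le1.1\}$ and $\omega_1=\pi/\max\tau_j$. By Lemma 1 and the assumption on $\delta$,

$$
A\ge1+\eta/2\quad\text{on }E\setminus\Sigma
$$

for large $\kappa$. A frequency with $|\omega|\le\omega_1$ can only have label $0$. Lemma 1 therefore also shows that $A\to\infty$ uniformly on that part of $E\setminus\Sigma$, so its measure tends to zero.

For the remaining part we use a multiplier in the manner of Zames & Falb [1968]. Since $g'\le1$, the increments $\Delta u=u(\cdot+s)-u$ obey $\int\Delta u\cdot\Delta g(u)\le\|\Delta u\|^2$. By Eq. (12),

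$$
\int(1-\cos\omega s)(A-1)\,d\mu\le o(1)
$$

uniformly in $s$. Averaging with the density $e^{-|s|}/2$ gives

$$
\int\frac{\omega^2}{1+\omega^2}(A-1)\,d\mu\le o(1).
$$

The set $\Sigma$ and the complement of $E$ contribute at least $-o(1)$. So the part of $E\setminus\Sigma$ with $|\omega|>\omega_1$ also has measure $o(1)$. We conclude that $\mu(\Sigma)\to1$.

*Step 3: the slow mode cannot sustain itself.* Fix a smooth even function $0\le\phi\le1$ that equals one for $0.9\le|x|\le1.1$ and vanishes outside $0.8\le|x|\le1.2$. Let $\tilde u$ have Fourier transform $\phi(\sqrt R\omega)\hat u$. Then $\|u-\tilde u\|=o(\|u\|)$, and Young's inequality gives $\|\tilde u\|_4=O(\|u\|_4)$.

No three frequencies of $\tilde u$ sum to zero, so $\int\tilde u_i^3=0$. Consequently

$$
\int u_i^3=\int(u_i-\tilde u_i)(u_i^2+u_i\tilde u_i+\tilde u_i^2)=o(\|u\|\,\|u\|_4^2)=o(\|u\|^2).
$$

Equation (13) now gives $0\le1-a^2+o(1)$, a contradiction. ∎

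## 5. Coherent spiking

From now on $1<a<\sqrt3$. This includes the value $a=1.3$ used by Panchuk *et al.* [2013]. We write $\langle\cdot\rangle$ for the mean over a period. The shape of the spikes is given by the following lemma, proved in Appendix A.

**Lemma 3.** *There is $d_0=d_0(a)>0$ such that, for $0<D\le d_0$, the problem*

$$
DX''+f(X)=\mathrm{const},\qquad \langle X\rangle=-a \tag{14}
$$

*has a sign-changing $2\pi$-periodic solution with the following property. On $2\pi$-periodic functions of mean zero, the self-adjoint operator*

$$
\mathcal Lp=-Dp''-f'(X)p+\langle f'(X)p\rangle
$$

*is nonnegative, and its kernel is spanned by $X'$.*

**Theorem 2.** *Let $1<a<\sqrt3$ and $0<d\le d_0$. The following holds for all sufficiently large $\kappa$.*

*(i) Every $N$ with $d\le D_\kappa(N)\le d_0$ yields a spiking solution of period $2\pi/\omega$, where $\omega$ differs from $|\Omega(N)|$ by at most $1/R$.*

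*(ii) If also $D_\kappa(N')\ge2$ for all $N'\in\mathbb Z^3\setminus\mathbb ZN$, this solution can be chosen stable.*

*In particular, a spiking solution exists for every sufficiently large $\kappa$ with $\delta(\kappa)\le d_0$.*

*Proof.* The last assertion follows from (i), because some multiple $2^jN$ of a minimizing vector has detuning in $[d_0/4,d_0]$.

For (i) and (ii) it suffices to treat sequences with $D_\kappa(N)\to D\in[d,d_0]$ and $\Omega=\Omega(N)\ge0$. We have $\Omega=-\kappa w\cdot\theta/\varepsilon=O(\kappa^{1/2})$. Also $\Omega\to\infty$: otherwise $N$ would be constant on a subsequence, and Eq. (5) would force $D_\kappa(N)$ to tend to $0$ or $\infty$.

*Step 1: the harmonics.* Let $\omega=\Omega+\sigma/R$ with $|\sigma|\le1$, and put

$$
J=\operatorname{diag}(1,(-1)^{N_0}),\qquad M_n=J^nM(\lambda+in\omega)J^n.
$$

We claim the following.

(∗) *If $n\ne0$, $\lambda=o(1)$, $\operatorname{Re}\lambda\ge-O(\kappa^{-1})$ and $|M_n\xi|=O(1)$ for unit vectors $\xi$, then $n=O(1)$ and $\lambda=O(\kappa^{-1})$.*

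Indeed, Lemma 1 gives $n\omega=O(\kappa^{1/2})$, so $n=o(\kappa^{1/2})$. Then

$$
\operatorname{Im}(\lambda+in\omega)\,\tau-2\pi nN=n\theta(N)+o(1)=o(1),
$$

so the label is $nN$. Its detuning $n^2D_\kappa(N)$ is bounded, and Eq. (11) gives $R\lambda=O(1)$.

Now put $\lambda=\Lambda/R$, and let $G_\kappa(\sigma,\Lambda)$ be the Fourier multiplier on $2\pi$-periodic $\mathbb C^2$-valued functions with symbol $M_n^{-1}$. For $n=0$ we read this symbol as $\lambda[1+\varepsilon\lambda^2+\lambda L(\lambda)]^{-1}$. Let $G(\sigma,\Lambda)$ have symbol $0$ for $n=0$ and

$$
\frac{\Pi}{\Lambda+in\sigma+Dn^2}\qquad(n\ne0),
$$

where $\Pi$ is the orthogonal projection onto $(1,1)$. Then

$$
G_\kappa\to G\quad\text{in operator norm on }L^2\text{ and }H^1, \tag{15}
$$

uniformly for $|\sigma|\le1$ and locally uniformly for $\operatorname{Re}\Lambda>-\min\{D,\bar\tau/2\}$.

For fixed $n\neq0$, convergence of the symbols follows from Eqs. (9) and (10). For $|n|\to\infty$, (∗) gives $\|M_n^{-1}\|\to0$. For $n=0$, the matrix in square brackets has a limit with the nonzero eigenvalues $1$ and $1+2c\Lambda/\bar\tau$. This proves (15).

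*Step 2: existence.* We seek $u_1(t)=U_1(\omega t)$ and $u_2(t)=U_2(\omega t+\pi N_0)$, where

$$
U-G_\kappa(\sigma,0)g(U)=0,\qquad \langle U\cdot U_*'\rangle=0,\qquad U_*=(X+a,X+a). \tag{16}
$$

Such a $U$ has mean zero. Taking for $v$ the primitive of $u$ with mean $\langle g(u)\rangle$, we obtain a periodic solution of Eq. (6).

With $G$ in place of $G_\kappa$, the pair $(U_*,0)$ solves Eq. (16). Writing $G_0=G(0,0)$, the derivative with respect to $(U,\sigma)$ at this pair is

$$
\mathcal B(\zeta,\beta)=\big(\zeta-G_0g'(U_*)\zeta+\beta G_0U_*',\ \langle\zeta\cdot U_*'\rangle\big).
$$

An element of its kernel has $\zeta_1=\zeta_2$ of mean zero and $\mathcal L\zeta_1+\beta X'=0$. Lemma 3 gives $\beta=0$ and then $\zeta=0$. As a compact perturbation of the identity, $\mathcal B$ is invertible, both on $H^1\times\mathbb R$ and on complex $L^2\times\mathbb C$.

The limiting problem thus has Leray–Schauder degree $\pm1$ on every small ball about $(U_*,0)$ in $H^1\times\mathbb R$. Equation (16) is also a compact perturbation of the identity, since $M_n^{-1}=O(1/|n|)$ for fixed $\kappa$. By (15), it has solutions $(U_\kappa,\sigma_\kappa)\to(U_*,0)$. This proves (i).

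*Step 3: location of the Floquet exponents.* A periodic orbit of a retarded equation is stable if its multiplier $1$ is algebraically simple and all other multipliers lie inside the unit circle [Hale & Verduyn Lunel, 1993, Chap. 10].

Consider an exponent $\lambda$ with $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\omega/2$. The activator part of its Floquet solution determines the inhibitor part. It has the form $e^{\lambda t}\sum J^np_ne^{in\omega t}$, where we normalize $\sum|p_n|^2=1$. With $p=\sum p_ne^{in\varphi}$,

$$
M_np_n=(g'(U_\kappa)p)_n. \tag{17}
$$

For $\lambda=n=0$ this equation is replaced by $p_0=0$.

We show that $R\lambda$ is bounded. Suppose that $R|\lambda|\to\infty$. Equation (17) gives

$$
\sum_n\operatorname{Re}p_n^*M_np_n=\langle p^*g'(U_\kappa)p\rangle\le1, \tag{18}
$$

and every term on the left is nonnegative. Fix $B>0$, and call $n$ *active* if $p_n\neq0$ and $|M_np_n|\le B|p_n|$. By Eq. (17), the other indices contribute at most a constant times $B^{-2}$ to $\sum|p_n|^2$.

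Assume first that $R\lambda^2\to-1$. By (∗), no $n\ne0$ is active for large $\kappa$. Since $B$ is arbitrary, $\|p-p_0\|\to0$. The middle expression in (18) then tends to $1-\langle X^2\rangle\le1-a^2<0$, which is impossible.

Otherwise we may assume that $R\lambda^2$ stays away from $-1$. Apply Lemma 1 to any active index $n$. Its label is not $0$, since that would force $n=0$ and $R\lambda^2\to-1$. Nor is it $jN$ with an integer $j\ne0$. In that case $j$ would be bounded and Eq. (11) would give $\lambda+in\omega=ij\omega+O(\kappa^{-1})$, so that $n=j$ and $R\lambda=O(1)$.

The hypothesis of (ii) and Eq. (11) therefore give $\operatorname{Re}p_n^*M_np_n\ge(2-o(1))|p_n|^2$, uniformly over active indices. For large $B$ this contradicts (18).

*Step 4: the trivial multiplier.* With $\Lambda=R\lambda$ bounded, Eq. (17) says $T_\kappa(\Lambda)p=0$, where

$$
T_\kappa(\Lambda)=1-G_\kappa(\sigma_\kappa,\Lambda)g'(U_\kappa).
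$$

These operators are holomorphic in $\Lambda$ and converge locally uniformly in norm. The limit is invertible unless $-\Lambda$ is an eigenvalue of $\mathcal L$. Since $\mathcal L\ge0$, it follows that $\Lambda\to0$.

Time translation gives $T_\kappa(0)U_\kappa'=0$. Define

$$
\mathcal B_\kappa(\zeta,\beta)=\big(T_\kappa(\Lambda)\zeta+\beta\Lambda^{-1}T_\kappa(\Lambda)U_\kappa',\ \langle\zeta\cdot U_\kappa'\rangle\big),
$$

where the quotient means $T_\kappa'(0)U_\kappa'$ if $\Lambda=0$. Cauchy's estimates give $\mathcal B_\kappa\to\mathcal B$, so $\mathcal B_\kappa$ is injective for large $\kappa$. Write $p=\zeta+\gamma U_\kappa'$ with $\zeta\perp U_\kappa'$. Then $\mathcal B_\kappa(\zeta,\gamma\Lambda)=0$, whence $\zeta=0$ and $\Lambda=0$.

Finally, a Jordan chain would give a solution of the variational equation of the form $t(\dot u,\dot v)$ plus a periodic function. Comparing Fourier coefficients, the activator profile $\zeta$ of the periodic part satisfies

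$$
T_\kappa(0)\zeta+R\omega\,T_\kappa'(0)U_\kappa'=0.
$$

After subtracting a multiple of $U_\kappa'$ from $\zeta$, this contradicts injectivity. This proves (ii). ∎

For these solutions, up to an error tending to zero, the neurons fire in phase for even $N_0$ and in antiphase for odd $N_0$. This agrees with the parity rule of Panchuk *et al.* [2013].

## 6. Resonance lines

Theorems 1 and 2 reduce our question to the shortest vector of a lattice that is deformed as $\kappa$ grows. Reading approximation properties from such a deformation is a classical idea; see, e.g., [Dani, 1985].

Let $r$ be the dimension over $\mathbb Q$ of the span of the three delays. If $r=2$, there is a primitive vector $h\in\mathbb Z^3$, unique up to sign, with

$$
2h_0\tau^C+h_1\tau_1^K+h_2\tau_2^K=0.
$$

We measure the order of this resonance by

$$
S=\frac{4\pi^2\varepsilon}{\bar\tau}|h|_*,\qquad
|h|_*^2=\frac{k^2}{16c}h_0^2+\frac{k}{64}(h_1+h_2)^2+\frac{ck}{64}(h_1-h_2)^2. \tag{19}
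$$

The matrix of $|\cdot|_*^2$ is the adjugate of the matrix of $Q$. For $r=3$ we set $S=\infty$.

**Theorem 3.** *Let $1<a<\sqrt3$.*

*(i) If $r=1$, or if $r=2$ and $S<\sqrt3\,d_0/2$, a spiking solution exists for every sufficiently large $\kappa$.*

*(ii) If $r=3$, or if $r=2$ and $S>1$, oscillation death occurs for arbitrarily large values of $\kappa$.*

*Proof.* If $r=1$, some integer vector is parallel to $\tau$. Then $\delta(\kappa)\to0$ by Eq. (5), and Theorem 2 applies. For $r\ge2$, both assertions follow from Theorems 1 and 2 once we show that

$$
S\le\limsup_{\kappa\to\infty}\delta(\kappa)\le\frac2{\sqrt3}S. \tag{20}
$$

Let $N,N'$ be independent integer vectors and put $b=N\times N'$. The map $-\theta/2\pi$ has determinant $\varepsilon/R$, and Eq. (4) gives its inverse. Hence

$$
\theta(N)\times\theta(N')=\frac{4\pi^2}R\,Y,\qquad Y=\varepsilon b+\kappa(b\cdot\tau)w.
$$

In the metric $D_\kappa$, the parallelogram spanned by $N,N'$ therefore has area $S_\kappa(b)=4\pi^2\kappa|Y|_*/R$. In particular,

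$$
D_\kappa(N)D_\kappa(N')\ge S_\kappa(b)^2. \tag{21}
$$

Suppose that $S_\kappa(b)$ is bounded along a sequence of nonzero integer vectors $b$. Since $Y\cdot\tau=R\,b\cdot\tau$, we get $b\cdot\tau=O(\kappa^{-1})$ and then $b=O(1)$. So $b\cdot\tau=0$ for large $\kappa$. This proves

$$
\min_{b\in\mathbb Z^3\setminus\{0\}}S_\kappa(b)\to S. \tag{22}
$$

A planar lattice of covolume $V$ contains a nonzero vector of squared length at most $2V/\sqrt3$. For $r=2$, apply this to $\mathbb Z^3\cap h^\perp$, which has covolume $S_\kappa(h)$. This gives the upper bound in (20).

For the lower bound, suppose first that the minimizer in Eq. (3) is unique up to sign for all large $\kappa$. By continuity it is then constant, and Eq. (5) gives $\delta(\kappa)\to\infty$. Otherwise there are two independent minimizers at arbitrarily large $\kappa$, and Eqs. (21) and (22) give the bound. ∎

Fix $\tau^C$ and a bounded region of the $(\tau_1^K,\tau_2^K)$-plane. Only finitely many $h$ have $S\le1$ there. Apart from the countably many commensurate triples, *activity that persists for all large couplings is thus confined to finitely many resonance lines*.

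Identical self-feedback delays are a special case. If $\tau_1^K=\tau_2^K$, then either $r=1$, or $h=(0,1,-1)$ and

$$
S=\pi^2\varepsilon\sqrt{ck}/\bar\tau.
$$

For sufficiently small $\varepsilon/\bar\tau$, spiking solutions then exist at all large couplings, even if $\tau_1^K/\tau^C$ is irrational. The next section shows that almost every perturbation of the two self-feedback delays destroys this persistence.

## 7. Alternation of death and spiking

Theorem 3(ii) leaves open whether activity returns at still larger coupling. This depends on how well the delay ratios can be approximated simultaneously. For $q\in\mathbb N$ put

$$
\psi(q)=\max_{j=1,2}\operatorname{dist}(q\alpha_j,\mathbb Z),\qquad \ell=\liminf_{q\to\infty}q\psi(q).
$$

We use two classical results.

- For $\gamma\ge1/2$, the set $W_\gamma$ of pairs with $\psi(q)<q^{-\gamma}$ for infinitely many $q$ has Hausdorff dimension $3/(1+\gamma)$ [Jarník, 1931].
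- If $1,\alpha_1,\alpha_2$ are algebraic and linearly independent over $\mathbb Q$, then $(\alpha_1,\alpha_2)\notin W_\gamma$ for every $\gamma>1/2$ [Schmidt, 1970].

**Theorem 4.** *Let $1<a<\sqrt3$ and fix $\tau^C$.*

*(i) If $\ell=\infty$, oscillation death occurs for all sufficiently large $\kappa$. This applies to all pairs $(\tau_1^K,\tau_2^K)$ outside a set of Hausdorff dimension $3/2$, hence to almost all pairs. It also applies whenever $r=3$ and the delay ratios are algebraic.*

*(ii) If $\ell=0$ and $r\ge2$, stable spiking solutions exist for arbitrarily large values of $\kappa$.*

*(iii) The set of pairs for which both oscillation death and stable spiking occur at arbitrarily large $\kappa$ is residual and has Hausdorff dimension $3/2$.*

*Proof.* (i) For $q=|N_0|\geq1$, the right-hand side of Eq. (5) is at least

$$
\max\{2q\psi(q),\ \kappa\psi(q)^2\}.
$$

For $N_0=0$ and $N\ne0$ it is at least $\kappa$. If $\ell=\infty$, then $\psi$ never vanishes, and these bounds give $\delta(\kappa)\to\infty$. Theorem 1 applies. The remaining statements follow from the two results above and the inclusions

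$$
W_{\gamma'}\subset\{\ell=0\}\subset\{\ell<\infty\}\subset W_\gamma\qquad(\gamma<1<\gamma'). \tag{23}
$$

(ii) Since $r\ge2$, we have $\psi(q)>0$. At $\kappa=q/\psi(q)$, Eq. (5) gives $\delta(\kappa)=O(q\psi(q))$. Hence $\liminf\delta=0$.

Choose $0<d<\min\{d_0,S,S^2/2\}$. By Eq. (20) and continuity, $\delta(\kappa)=d$ for arbitrarily large $\kappa$. A minimizing vector $N$ is primitive, so every integer vector $N'\notin\mathbb ZN$ is independent of it. Equations (21) and (22) give $D_\kappa(N')\ge2$ once $\kappa$ is large. Theorem 2(ii) applies.

(iii) By (i), (ii) and Theorem 3(ii), the set in question contains $\{\ell=0,\ r=3\}$ and is contained in $\{\ell<\infty\}$. The condition $r=3$ removes only countably many lines. By (23), both sets therefore have dimension $3/2$. Finally,

$$
\{\ell=0\}=\bigcap_{j\ge1}\bigcup_{q\ge j}\{q\psi(q)<1/j\}
$$

is a countable intersection of open sets, each containing all rational pairs $(\alpha_1,\alpha_2)$. It is therefore residual, and it remains so after the lines are removed. ∎

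## 8. Conclusion

For $1<a<\sqrt3$ and a fixed ratio of the two coupling strengths, the integer relation of Panchuk *et al.* [2013] is necessary for activity of any kind to persist at all large couplings. Unless the delays are commensurate, its order must moreover be bounded by an explicit multiple of $\bar\tau/\varepsilon$. Almost all delays lead to permanent oscillation death. On a residual set of dimension $3/2$, stable spiking disappears and returns infinitely often, although the rest state never changes its linear stability.

These results are asymptotic. The required size of $\kappa$ depends on the delays and has not been estimated, so we make no claim about the moderate couplings of the earlier simulations. The solutions constructed here have periods tending to zero, and those in Theorem 3(i) are not claimed to be stable. Our criteria also leave a gap between the detunings $d_0(a)$ and $1$. Closing it is the natural next step toward an exact list of the surviving resonance lines.

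## Appendix A. The spike profile

We prove Lemma 3. The profile is the classical single-interface minimizer studied by Carr *et al.* [1984]. We include the nondegeneracy argument for completeness.

Let $V(X)=(X^2-3)^2/12$, so that $V'=-f$. Minimize

$$
\int_0^\pi\Big(\frac D2X'^2+V(X)\Big)d\varphi
$$

among functions of mean $-a$. By monotone rearrangement there is a nondecreasing minimizer. It satisfies $DX''+f(X)=y_0$ with a constant $y_0$ and Neumann conditions.

A ramp of width $\sqrt D$ shows that the minimum is $O(\sqrt D)$. As $D\to0$, the minimizer therefore converges in $L^4$ to the step from $-\sqrt3$ to $\sqrt3$ with mean $-a$. The jump is interior because $a<\sqrt3$. Thus $X$ changes sign for small $D$, and $y_0=\langle f(X)\rangle\to0$. The differential equation shows that $X'>0$ on $(0,\pi)$ and that $X$ lies between the outer roots $X_\pm$ of $f=y_0$. Its even periodic extension solves Eq. (14).

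The operator $\mathcal L$ preserves parity. On odd functions it is a Dirichlet operator on $(0,\pi)$ with the positive null function $X'$. It is therefore nonnegative there, with kernel spanned by $X'$. On even functions of mean zero it is nonnegative by minimality. It remains to exclude an even null function for small $D$.

Suppose that such functions $p$ exist along a sequence $D\to0$, normalized by $\max|p|=1$. Let $X(\varphi_0)=0$, and use the variable $s=(\varphi-\varphi_0)/\sqrt D$ on $I=[-s_-,s_+]$, where $s_\pm\asymp D^{-1/2}$. Then

$$
X''+f(X)=y_0,\qquad p''+f'(X)p=\nu,\qquad \int_Ip\,ds=0,
$$

with a constant $\nu$ and Neumann conditions.

Since $\int_IV(X)\,ds=O(1)$, the profile converges locally to $X_\infty=\sqrt3\tanh(s/\sqrt2)$. Hence $f'(X)\le-1$ for $|s|\ge s_0$, with $s_0$ fixed. On the two outer intervals, comparison with $\cosh(s_\pm-|s|)/\cosh(s_\pm-s_0)$ gives

$$
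|X-X_\pm|=O(e^{-|s|}),\qquad |p|\le|\nu|+O(e^{-|s|}). \tag{A.1}
$$

Multiply the equation for $p$ by $X'$ and integrate by parts. This gives

$$
\nu\,[X]_{-s_-}^{s_+}=-[pX'']_{-s_-}^{s_+}=O(e^{-s_-}+e^{-s_+}),
$$

so $\nu|I|\to0$.

By (A.1), a subsequence of the functions $p$ converges locally to a nonzero decaying solution of $p''+f'(X_\infty)p=0$ with integral zero. Every decaying solution is a multiple of $X_\infty'>0$, which is a contradiction. ∎

## References

Atay, F. M. [2003] "Distributed delays facilitate amplitude death of coupled oscillators," *Phys. Rev. Lett.* **91**, 094101.

Cakan, C., Lehnert, J. & Schöll, E. [2014] "Heterogeneous delays in neural networks," *Eur. Phys. J. B* **87**, 54.

Carr, J., Gurtin, M. E. & Slemrod, M. [1984] "Structured phase transitions on a finite interval," *Arch. Rational Mech. Anal.* **86**, 317–351.

Dahlem, M. A., Hiller, G., Panchuk, A. & Schöll, E. [2009] "Dynamics of delay-coupled excitable neural systems," *Int. J. Bifurcation and Chaos* **19**, 745–753.

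Dani, S. G. [1985] "Divergent trajectories of flows on homogeneous spaces and Diophantine approximation," *J. Reine Angew. Math.* **359**, 55–89.

Hale, J. K. & Verduyn Lunel, S. M. [1993] *Introduction to Functional Differential Equations* (Springer, New York).

Jarník, V. [1931] "Über die simultanen diophantischen Approximationen," *Math. Z.* **33**, 505–543.

Junca, S. & Lombard, B. [2014] "Stability of a critical nonlinear neutral delay differential equation," *J. Differential Equations* **256**, 2368–2391.

Kashchenko, I. S. [2020] "Influence of the second delay on local dynamics," *Comput. Math. Math. Phys.* **60**, 1261–1270.

Kashchenko, S. A. [2016] "The dynamics of second-order equations with delayed feedback and a large coefficient of delayed control," *Regul. Chaotic Dyn.* **21**, 811–820.

Panchuk, A., Rosin, D. P., Hövel, P. & Schöll, E. [2013] "Synchronization of coupled neural oscillators with heterogeneous delays," *Int. J. Bifurcation and Chaos* **23**, 1330039; arXiv:1206.0789.

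Schmidt, W. M. [1970] "Simultaneous approximation to algebraic numbers by rationals," *Acta Math.* **125**, 189–201.

Schöll, E., Hiller, G., Hövel, P. & Dahlem, M. A. [2009] "Time-delayed feedback in neurosystems," *Phil. Trans. R. Soc. A* **367**, 1079–1096.

Yanchuk, S. & Giacomelli, G. [2014] "Pattern formation in systems with multiple delayed feedbacks," *Phys. Rev. Lett.* **112**, 174103.

Zames, G. & Falb, P. L. [1968] "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control* **6**, 89–108.

Zigzag, M., Butkovski, M., Englert, A., Kinzel, W. & Kanter, I. [2009] "Zero-lag synchronization of chaotic units with time-delayed couplings," *Europhys. Lett.* **85**, 60005.
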